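# Sharp Limits on the Number of Products for Self-Adjusting Pricing with Few Rounds of Demand Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jasin and Duenyas showed that one round of demand estimation, followed by self-adjusting prices, loses $O(k^{1/2+\epsilon})$ revenue over $k$ periods when demand is smooth and the number $n$ of products is fixed. We determine how large $n$ can be. We study controls that examine product-level sales $R$ times and otherwise react only to remaining capacity. Demand is analytic, its optimal price lies in a small known box, and a stability condition holds uniformly in $n$. With one round, the minimax loss is $k^{1/2+o(1)}$ if and only if $n=o(\log k)$. With a fixed $R\ge2$ and $\log n\sim\gamma(\log k)^{1-1/R}$, it is $k^{\max\{1/2,\beta\}+o(1)}$, where $\beta+2a(\beta/\gamma)^R=1$ and $a$ is an explicit constant of the demand class. When $n$ is a small power of $k$, any fixed number of rounds has linear loss, and the number needed to approach $\sqrt k$ has order $\log\log k$. The hard instances have polynomial demand and one resource.

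*Key words:* revenue management; learning; self-adjusting control; curse of dimensionality; minimax lower bound

## 1. Introduction

A seller with limited capacity and unknown demand has two tasks. One is to estimate demand, which is expensive and is done occasionally. The other is to move prices as capacity is used up, which is cheap and can be automated.

The Nonparametric Self-adjusting Control (NSC) of Chen, Jasin and Duenyas [5] separates these tasks. It estimates once and then follows a preset update rule. For infinitely differentiable demand, its loss is $O(k^{1/2+\epsilon})$ for every $\epsilon>0$, whatever the number $n$ of products. Smoothness thus seems to remove the curse of dimensionality.

That result holds $n$ fixed, although the applications behind it have thousands of products or more. NSC explores for at least $2^n$ periods, so it cannot be run at that scale. We ask whether a better design or estimator could repair this, and what is gained by estimating a few more times.

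**Literature review.** For smooth demand and fixed $n$, Besbes and Zeevi [3] obtained the loss exponent $2/3+\epsilon$. The improvement in [5] builds on the self-adjusting rule of Jasin [8]. Miao and Wang [9, 10] later obtained $\tilde O(n^{3.5}\sqrt k)$ and $\tilde O(n^{3.25}\sqrt k)$, using controls that keep re-estimating during the season. Simchi-Levi, Xu and Zhao [14] characterize the cost of limited switching for a finite price set. In fixed dimension, Belitser, Ghosal and van Zanten [2] show that two sampling stages can locate the maximum of a sufficiently smooth function at the sequential rate. We know of no earlier result on how the number of estimation rounds must grow with the number of products.

We borrow several ideas from other fields.

- Novak and Woźniakowski [12] showed that infinite smoothness does not prevent the curse of dimensionality in approximation. Vybíral [15] used Taylor expansions to obtain positive results.
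- Hiding one random direction per round goes back to Nemirovski [11]. See [6] for batched noisy optimization, and [1, 16] for doubly logarithmic bounds with high-order oracles.
- The difficulty of detecting a power of a hidden linear form is familiar from polynomial bandits [7].
- Estimating derivatives with kernels along random rays follows Polyak and Tsybakov [13].

**Contributions and organization.** Our results concern the demand class of §2.2 and the controls of §2.3.

1. We prove lower bounds that allow arbitrary designs, estimators and review times, and unrestricted real-time use of inventory data. They show that $R$ rounds lose $k^{1-o(1)}$ once $\log n\gg(\log k)^{1-1/R}$, for $R\ge2$. One round does so once $n\gg\log k$. The hard instances satisfy the regularity and smoothness assumptions of [5], with infinite smoothness index.

2. We construct matching controls. For every fixed $R\ge2$, they give the exact loss exponent throughout the transition from $\sqrt k$ to $k$. A second round raises the number of products that can be handled from about $\log k$ to $\exp(\Theta(\sqrt{\log k}))$.

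We formulate the problem in §2 and state supporting lemmas in §3. The main results are in §4 and are proved in §5. The appendices prove the lemmas.

## 2. Problem formulation

**2.1. Notation.** A prime denotes transposition, and $\mathbf e$ is the all-ones vector. Matrix norms are induced norms, so $\|\cdot\|_1$ is the largest absolute column sum. The Jacobian $Du$ has entries $(Du)_{ji}=\partial_iu_j$. The letters $K$ and $c$ denote positive constants that depend only on the class parameters $B,b,W$ below. They may change from line to line.

We use Markov's polynomial inequality: a polynomial of degree $q$ bounded by $1$ on an interval of half-length $s$ has derivative bounded by $q^2/s$ there.

**2.2. The model.** There are $n$ products, $m$ resources and $k$ periods. In period $t$ the seller posts $p_t$ in a box $\mathcal P$. At most one unit is sold, and it is product $j$ with probability $\lambda_j(p_t)$. The sales vector $D_t$ consumes $AD_t$ from the initial capacity $kC$. Write $C_t$ for the capacity left after period $t$.

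We keep the regularity conditions of [5]:

- **R1.** $\lambda$ is $C^2$ with Lipschitz second derivatives, and it has a convex image and a $C^2$ inverse.
- **R2.** Each product has a price that turns its demand off.
- **R3.** Revenue is strongly concave as a function of the demand rate.
- **R4.** The maximizer $p^D$ of $p\cdot\lambda(p)$ subject to $A\lambda(p)\le C$ is interior to $\mathcal P$.

Let $r^D$ be the optimal value in R4, and let $\mu^D$ be its multiplier.

Since $n$ will grow, we also need uniform constants. Fix $B\ge2$, $0<b\le1/4$ and $W\ge B+9$, and put
$$a:=\log(B/b).$$
A *network* consists of $A\in[0,1]^{m\times n}$, $C\in[n^{-W},1]^m$, the box $\mathcal P$, and a reference price $p^\circ$. We require $p^\circ+[-1,1]^n\subseteq\mathcal P\subseteq[0,W]^n$. We also require $A$ to have a right inverse $A^+$ with $\|A^+\|_2\le n^W$.

Put $u:=n\lambda$, $\mathcal Q:=p^\circ+[-b,b]^n$ and $\mathcal M:=\{\mu\ge0:\|A'\mu\|_\infty\le W\}$. The residual of the optimality conditions is
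$$\mathrm{Res}_u(p,\mu):=\|u(p)+Du(p)'(p-A'\mu)\|_\infty+\|\min\{\mu,\ C-Au(p)/n\}\|_\infty .$$
The *demand class* consists of the functions satisfying R1–R4 and the following.

- **A1.** $u$ extends holomorphically to $\{z\in\mathbb C^n:\|z-p^\circ\|_\infty<B\}$, where $\|u\|_\infty\le W$ and $\|Du\|_1\le W$.
- **A2.** $(p^D,\mu^D)\in\mathcal Q\times\mathcal M$ and $\|Du(p^D)^{-1}\|_2\le n^W$.
- **A3.** $\|p-p^D\|_\infty\le W\,\mathrm{Res}_u(p,\mu)$ on $\mathcal Q\times\mathcal M$.

A1 is a dimension-free form of infinite smoothness. A3 is a dimension-free counterpart of the stability property in [5, Lemma 2]. These conditions go beyond those of [5]. They restrict our upper bounds and strengthen our lower bounds.

**2.3. Admissible controls.** An admissible control is non-anticipating and never exceeds capacity. It knows the network and $B,b,W$.

The set $\Pi_R$ contains the admissible controls that hold *reviews* at times $t_1\le\dots\le t_R\le k$. At a review, the control learns all past product-level sales. Between reviews, its only new observations are the capacities $C_t$. Prices and review times may be arbitrary randomized functions of what the control has seen. *Round $j$* is the stretch that ends at review $j$, and round $R+1$ is the rest of the season.

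For example, $\Pi_1$ allows any experiment followed by re-optimization in every period with a fixed demand estimate.

**2.4. Performance metric.** The loss of a control $\pi$ is $\rho^\pi(k):=kr^D-\mathbb E\sum_tp_t\cdot D_t$. Let $L(p):=(p-A'\mu^D)\cdot\lambda(p)$. Complementary slackness gives
$$\rho^\pi(k)=\mathbb E\sum_{t=1}^k\big[L(p^D)-L(p_t)\big]+\mu^D\cdot\mathbb EC_k .\tag{1}$$

**2.5. Asymptotic setting.** For an integer $\bar n\ge2$, define
$$\rho_R(k,\bar n):=\sup_{\text{networks with }n\le\bar n}\ \inf_{\pi\in\Pi_R}\ \sup_{\lambda\text{ in the demand class}}\rho^\pi(k).$$
This is nondecreasing in $\bar n$ and is at most $Wk$. We let $k\to\infty$ with $\bar n=\bar n(k)$, keeping $B,b,W$ fixed. Throughout, $k$ is sufficiently large.

## 3. Supporting technical results

**3.1. Stability.** Call a pair $(\hat p,\hat J)$ *$\varepsilon$-accurate* if
$$\|\hat p-p^D\|_\infty+\|\hat J-Du(p^D)\|_1\le\varepsilon .$$
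Given a polynomial estimate $\hat u$ and a box $Q\subseteq\mathcal Q$, let $(\hat p,\hat\mu)$ minimize $\mathrm{Res}_{\hat u}$ over $Q\times\mathcal M$. The *plug-in pair* is $(\hat p,D\hat u(\hat p))$.

**Lemma 1.** *If $p^D\in Q$ and $\|\hat u-u\|_\infty+\|D\hat u-Du\|_1\le\varepsilon$ on $Q$, then the plug-in pair is $K\varepsilon$-accurate.*

*Proof.* The two residuals differ by at most $K\varepsilon$, and $\mathrm{Res}_u(p^D,\mu^D)=0$. Hence $\mathrm{Res}_u(\hat p,\hat\mu)\le2K\varepsilon$, and A3 bounds the price error. By A1 and Cauchy's estimate, $Du$ is $K$-Lipschitz on $\mathcal Q$ from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. This bounds the Jacobian error. □

**3.2. Taylor estimation.** One round of roughly $\bar n^q$ periods raises the price error to the power $q$. Put
$$M:=\lceil2\log k\rceil,\qquad H:=2(M+1)(q+1)(4M^2)^q,\qquad N_q:=\lceil\bar n^{q+10}H^2B^{2q}\rceil .$$

**Lemma 2.** *Suppose that $\bar n\ge\log^2k$, $1\le q\le\log k$ and $N_q\le k$. Let $x\in\mathcal Q$ and $s\in[\bar n^{-1/2},1/4]$ satisfy $\|p^D-x\|_\infty\le s$. Then $N_q$ non-adaptive price experiments produce, with probability at least $1-k^{-2}$, a $K_0s^q$-accurate pair with $\hat p\in\mathcal Q$. If $x=p^\circ$, the accuracy is $K_0(s/B)^q$. The constant $K_0$ depends only on $B,b,W$.*

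*Proof.* See Appendix A. □

**3.3. Self-adjustment.** Inventory feedback makes the loss quadratic in the estimation error. This is the mechanism of [5]. Our version uses a single correction, similar to the demand balancing of [10].

**Lemma 3.** *There is a constant $K_1$ such that the following holds with $\Gamma:=(\bar n\log k)^{K_1}$. Let $k^{-1/2}\le\varepsilon\le1/\Gamma$. Suppose that at a deterministic time $t_R\le k\varepsilon$, the control holds a pair that is $\varepsilon$-accurate with probability at least $1-1/k$. Then it can finish the season, observing only capacities, with total loss at most $\Gamma(t_R+k\varepsilon^2+\sqrt k)$.*

*Proof.* See Appendix B. □

**3.4. A family of hard demand functions.** Let $n$ be even, and pair product $i\le n/2$ with $i^*:=i+n/2$. Define a network by
$$\mathcal P=[1,3]^{n/2}\times[1,5]^{n/2},\qquad (p^\circ_i,p^\circ_{i^*})=(2,3),\qquad A=\mathbf e',\qquad C=3/8 .$$
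Put $u^\circ_i=(3-p_i)/4$ and $u^\circ_{i^*}=(5-p_{i^*})/4$. Define a vector field $\psi$ by
$$\psi_{i^*}(p)=-\psi_i(p)=(p_i-1)(3-p_i)(p_{i^*}-1)(5-p_{i^*}).$$
For a real polynomial $G$, let
$$\lambda_G:=(u^\circ+G\psi)/n .$$
Since $\mathbf e\cdot\psi=0$, the total purchase probability does not depend on $G$. Inventory data therefore reveal nothing about $G$.

Let $\omega(p):=p\cdot\psi(p)/n$, which is at least $1/2$ on $\mathcal Q$. The Lagrangian at multiplier $1$ is
$$L_G(p):=(p-\mathbf e)\cdot\lambda_G(p)=\text{const}-\frac{\|p-p^\circ\|_2^2}{4n}+\omega(p)G(p).$$
Let $\|G\|_*$ be the supremum of $|G|$, $n|\partial_iG|$ and $n^2|\partial_i\partial_jG|$, over all $i,j$ and all complex $z$ with $\|z-p^\circ\|_\infty\le B$. The constants $K$ in Lemma 4 and §5.2 depend only on $B$.

**Lemma 4.** *There is $\eta=\eta(B)>0$ such that the following hold whenever $\|G\|_*,\|\tilde G\|_*\le\eta$.*

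*(a) On $\mathcal P$, the matrix $n\nabla^2L_G+I/2$ has 2-norm and $\infty$-norm at most $1/40$.*

*(b) Suppose that $x\in\mathcal Q$, $\mathbf e\cdot(x-p^\circ)=0$ and $\nabla L_G(x)=0$. Then $\lambda_G$ is in the demand class with $p^D=x$, and every admissible control satisfies*
$$\rho^\pi(k)\ge\frac1{5n}\,\mathbb E\sum_t\|p_t-x\|_2^2 .$$

*(c) Given a purchase at price $p$, the laws of the purchased product under $\lambda_G$ and $\lambda_{\tilde G}$ have Kullback–Leibler divergence at most $K(G(p)-\tilde G(p))^2$.*

*Proof.* See Appendix C. □

## 4. Main results

Fix an integer $q_0\ge1$ with $8^{q_0}\ge K_0$. The following control has one tuning parameter, a degree $q>q_0$.

> **Iterated Taylor Control**
>
> *Initialization.* Set $\hat p_0=p^\circ$, $s_1=b$ and $\sigma_1=b/B$.
>
> *Stage 1 (Exploration).* For $j=1,\dots,R$, run the experiment of Lemma 2 with center $\hat p_{j-1}$ and radius $s_j$. Hold a review and compute $(\hat p_j,\hat J_j)$. Set $s_{j+1}=\sigma_{j+1}=\max\{\bar n^{-1/2},\sigma_j^{q-q_0}\}$.
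>
> *Stage 2 (Exploitation).* Apply Lemma 3 to $(\hat p_R,\hat J_R)$.

The theorems assume $b\le b_0(B)$, a positive constant fixed in §5.2. The upper bounds hold for every $b\le1/4$.

**Theorem 1 (One round).** *We have $\rho_1(k,\bar n)=k^{1/2+o(1)}$ if and only if $\bar n=o(\log k)$. If $\bar n/\log k\to\infty$, then $\rho_1(k,\bar n)=k^{1-o(1)}$.*

**Theorem 2 (Exact exponent).** *Fix $R\ge2$ and $\gamma>0$, and suppose that $\log\bar n\sim\gamma(\log k)^{1-1/R}$. Let $\beta\in(0,1)$ solve*
$$\beta+2a(\beta/\gamma)^R=1 .$$
*Then $\rho_R(k,\bar n)=k^{\max\{1/2,\beta\}+o(1)}$.*

**Theorem 3 (Polynomially many products).** *There are constants $\delta_0,K>0$ such that the following hold for $\bar n=\lfloor k^\delta\rfloor$ with fixed $0<\delta\le\delta_0$.*

*(a) For every fixed $R$, $\rho_R(k,\bar n)=\Omega(k)$.*

*(b) If $R\le\log\log k/\log(3/\delta)$, then $\rho_R(k,\bar n)=k^{1-o(1)}$.*

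*(c) If $R\ge2+\log\log k/\log(1/(3\delta))$, then $\rho_R(k,\bar n)=O(k^{1/2+K\delta})$.*

By monotonicity in $\bar n$, Theorem 2 gives a sharp threshold. A fixed number $R\ge2$ of rounds achieves $k^{1/2+o(1)}$ if and only if
$$\limsup_{k\to\infty}\frac{\log\bar n}{(\log k)^{1-1/R}}\le\frac{(4a)^{1/R}}2 .$$
If this ratio tends to infinity, the loss is $k^{1-o(1)}$. In Theorem 3, the ratio of the two coefficients of $\log\log k$ tends to one as $\delta\to0$.

**Remark 1 (Relation to NSC).** The update in NSC reads product-level sales in order to follow a plan computed after exploration, so NSC is not literally in $\Pi_1$. Some restriction on that feedback is needed, since without one the control is fully adaptive. Remark 2 in §5.3 shows that our lower bound on the error of the planned price holds whatever feedback is used afterwards.

## 5. Proof of Theorems 1–3

### 5.1. Key ideas and outline of the proof

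A budget of $k^\beta$ experiments determines Taylor coefficients up to degree $q\approx\beta\log k/\log n$. Each round therefore multiplies the number of correct digits of $p^D$ by $q$. After $R$ rounds the error is about $\exp(-aq^R)$, and self-adjustment squares it. Balancing $k^\beta$ against $k\exp(-2aq^R)$ gives the equation for $\beta$.

For the lower bound, we write $p^D$ as a sum of random sign vectors at shrinking scales. The demand term that reveals each vector is multiplied by the $q$th power of a linear form in the preceding vector. Until the preceding vector is known, this factor is too small to detect.

Part 1 constructs the instances, and Part 2 shows that a round uncovers only one vector. Parts 3 and 4 choose the parameters for the lower and upper bounds.

### 5.2. Part 1: The nested instances

Use the network of §3.4, with $n$ the largest even integer not exceeding $\bar n$. Fix $q\ge2$ with $n\ge2q+2$. Put $B_1=B$ and $B_j=2B$ for $j\ge2$. Choose radii satisfying
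$$\epsilon_1=b(1-1/q),\qquad 0<\epsilon_{j+1}\le b\,2^{-j}q^{-2}(\epsilon_j/B_j)^q\quad(1\le j\le R).\tag{2}$$
Then $\epsilon_{j+1}\le\epsilon_j/(2q)$ and $\sum_j\epsilon_j\le b$.

Let $v_1,\dots,v_{R+1}$ be independent, each of the form $(\xi,-\xi)$ with $\xi$ uniform on $\{-1,1\}^{n/2}$. Define
$$x_0=p^\circ,\qquad x_j=x_{j-1}+\epsilon_jv_j,\qquad \ell_j(p)=v_j\cdot(p-x_{j-1})/n .$$
Every $x_j$ lies in $\mathcal Q$ and satisfies $\mathbf e\cdot(x_j-p^\circ)=0$.

Put $h_1=1$ and $h_{j+1}=(\ell_j/B_j)^q$. Starting from $G_0=0$, define
$$w_j=-\frac{n\nabla L_{G_{j-1}}(x_j)}{\omega(x_j)h_j(x_j)},\qquad g_j(p)=h_j(p)\,\frac{w_j\cdot(p-x_j)}n,\qquad G_j=G_{j-1}+g_j .$$
The choice of $w_j$ gives $\nabla L_{G_j}(x_j)=0$. Also, $G_j$ depends only on $v_1,\dots,v_j$.

We show by induction that $\|G_j\|_*\le\eta$. If this holds for $j-1$, Lemma 4(a) gives $\|n\nabla L_{G_{j-1}}(x_j)\|_\infty\le\epsilon_j$. For $j=1$ it follows that $\|g_1\|_*\le Kb$. For $j\ge2$,
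$$h_j(x_j)\ge\Big(\frac{\epsilon_{j-1}-\epsilon_j}{B_{j-1}}\Big)^q\ge\frac12\Big(\frac{\epsilon_{j-1}}{B_{j-1}}\Big)^q,\qquad\text{so}\qquad\|w_j\|_\infty\le4\epsilon_j\Big(\frac{B_{j-1}}{\epsilon_{j-1}}\Big)^q.\tag{3}$$
On the complex domain, $|\ell_{j-1}|\le B_{j-1}$. Hence $\|g_j\|_*\le Kq^2\|w_j\|_\infty\le Kb2^{-j}$ by (2). Summing gives $\|G_j\|_*\le Kb$, which is at most $\eta$ when $b\le b_0(B):=\min\{1/4,\eta/K\}$.

By Lemma 4(b), every $\lambda_{G_j}$ is in the demand class and has optimal price $x_j$. From (3) we also obtain
$$|g_{j+1}(p)|\le K\epsilon_{j+1}\epsilon_j^{-q}|\ell_j(p)|^q\qquad(p\in\mathcal P).\tag{4}$$

A partial derivative of $G_j$ of order $l$ is at most $K((q+1)/n)^l\le K2^{-l}$ on $\mathcal P$. Since $\psi$ has degree four, Leibniz's rule bounds all partial derivatives of $\lambda_{G_j}$ by one constant. These instances therefore have infinite smoothness index in the sense of [5].

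### 5.3. Part 2: Each round uncovers one vector

**Proposition 1.** *Let $\theta:=\sum_{j=1}^R\epsilon_{j+1}\epsilon_j^{-q}$, which is at most $1$ by (2). There is $c_0=c_0(B)>0$ with the following property. If an integer $N\le k/2$ satisfies*
$$N\theta^2(8q/n)^q\le c_0,\tag{5}$$
*then $\rho_R(k,\bar n)\ge\frac1{40}\min\{N\epsilon_R^2,\ k\epsilon_{R+1}^2\}$.*

*Proof.* Fix $\pi\in\Pi_R$, and let the true demand be $\lambda_{G_{R+1}}$.

Generate a purchase in period $t$ when an independent uniform variable $U_t$ is at most $\mathbf e\cdot u^\circ(p_t)/n$. Then draw its *label*, meaning the product bought. Let $\Xi$ collect all the $U_t$ and the control's random seed. Capacities are determined by $\Xi$ and the prices. Consequently, the prices in round $j$ and the time $t_j$ are functions of $\Xi$ and the labels from earlier rounds.

Let $\mathbb P$ be the joint law of $v_1,\dots,v_{R+1}$, $\Xi$ and the labels up to time $\min\{N,t_R\}$. Let $\mathbb Q$ be the corresponding law when the labels in round $j$ are drawn from $\lambda_{G_j}$ instead. By construction:

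> $(\dagger)$ Under $\mathbb Q$, the vectors $v_j,\dots,v_{R+1}$ are independent of $\Xi$, of $v_1,\dots,v_{j-1}$, and of the labels from rounds before $j$, taken jointly.

*The two laws are close.* Fix $p\in\mathcal P$ and $x_{i-1}$. Then $\ell_i(p)$ is a sum of $n/2$ independent signs with coefficients at most $4/n$ in absolute value. Comparison with Gaussian moments gives
$$\mathbb E\,\ell_i(p)^{2q}\le(2q-1)!!\,(8/n)^q\le(8q/n)^q .$$
Now condition on period $t$ belonging to round $j$ and on its price $p_t$. By $(\dagger)$, this moment bound applies to $\ell_i(p_t)$ for every $i\ge j$. By (4) and Minkowski's inequality, the conditional second moment of $G_{R+1}(p_t)-G_j(p_t)$ is at most $K\theta^2(8q/n)^q$. The chain rule and Lemma 4(c) give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le KN\theta^2(8q/n)^q\le1/8$$
when $c_0$ is small. By Pinsker's inequality, the total variation distance is at most $1/4$.

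*The prices are far from optimal under $\mathbb Q$.* Let $S=\{1,\dots,N\}$ if $t_R>N$, and $S=\{N+1,\dots,k\}$ otherwise. Put
$$X=\frac1n\sum_{t\in S}\|p_t-x_{R+1}\|_2^2 .$$
In both cases $X$ is a function of the variables on which $\mathbb P$ and $\mathbb Q$ are defined.

If $t_R>N$, the periods of $S$ lie in rounds $1,\dots,R$. By $(\dagger)$, this event and these prices are independent of $(v_R,v_{R+1})$. For any $y$ and any sign vector $v$,
$$\|y+\epsilon v\|_2^2+\|y-\epsilon v\|_2^2\ge2n\epsilon^2 .$$
So at least one of the two equally likely values $\pm v_R$ gives $X\ge N\epsilon_R^2$.

If $t_R\le N$, the periods of $S$ lie in round $R+1$. This event and these prices are independent of $v_{R+1}$. So at least one of $\pm v_{R+1}$ gives $X\ge(k-N)\epsilon_{R+1}^2$.

Thus $X\ge\frac12\min\{N\epsilon_R^2,k\epsilon_{R+1}^2\}$ with $\mathbb Q$-probability at least $1/2$, and hence with $\mathbb P$-probability at least $1/4$. Lemma 4(b) gives the stated bound on the average loss over the instances, and so on the worst one. □

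**Remark 2.** Suppose that exploration always ends by time $N$. Any price $\hat p$ computed at the last review is independent of $v_{R+1}$ under $\mathbb Q$. The same argument gives $\|\hat p-p^D\|_2^2\ge n\epsilon_{R+1}^2$ with $\mathbb P$-probability at least $1/4$, regardless of what the control does later.

### 5.4. Part 3: The lower bounds

**The bound $c\sqrt k$.** We adapt the standard two-point argument [4] to our class. Compare $G_0=0$ with the polynomial $G_1$ built from a fixed $v_1$ and the smaller radius $\epsilon=c_1k^{-1/4}$. Let $X_i=\sum_t\|p_t-x_i\|_2^2/n$, and let $\mathbb P_i$ be the law of the season under $\lambda_{G_i}$. Since
$$|G_1(p)|\le K\epsilon\big(\|p-p^\circ\|_2/\sqrt n+\epsilon\big),$$
Lemma 4(c) gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le K\epsilon^2(\mathbb E_0X_0+k\epsilon^2)$.

If $\mathbb E_0X_0>k\epsilon^2$, Lemma 4(b) finishes the proof. Otherwise the divergence is at most $1/8$ for small $c_1$. Since $X_0+X_1\ge k\epsilon^2/2$ always,
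$$\mathbb P_0(X_0\ge k\epsilon^2/4)+\mathbb P_1(X_1\ge k\epsilon^2/4)\ge3/4 .$$
Hence $\rho_R(k,\bar n)\ge c\sqrt k$ for all $R$ and all $\bar n\ge2$.

**Theorem 1.** Suppose that $\bar n\ge\gamma\log k$ along a subsequence, for some $\gamma>0$. Take $q=\lfloor\kappa\log k\rfloor$, with $0<\kappa\le1/10$ so small that $8q/(n\epsilon_1^2)\le1/e$ and $(\epsilon_1/B)^q\ge k^{-1/10}$. Put
$$\epsilon_2=k^{-1/4}e^{q/4},\qquad N=\lfloor c_0\sqrt k\,e^{q/2}\rfloor .$$
Then (2) holds, and the left side of (5) is at most $N\epsilon_2^2e^{-q}\le c_0$. Proposition 1 gives loss at least $ck^{1/2+\kappa/2}$ along the subsequence.

Now suppose that $\bar n/\log k\to\infty$. For any fixed $\kappa>0$, take $q=\lceil\kappa\log k\rceil$, $N=\lfloor k/2\rfloor$ and equality in (2). Condition (5) holds for large $k$, and the loss is at least $k^{1-2a\kappa-o(1)}$. Let $\kappa\to0$.

**Theorem 2.** Take equality in (2), and
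$$q=\lceil\beta\log k/\log\bar n\rceil\sim(\beta/\gamma)(\log k)^{1/R}.$$
Then $(8q/n)^q=k^{-\beta+o(1)}$, so (5) holds for $N=\lfloor k^{\beta'}\rfloor$ with any fixed $0<\beta'<\beta$. Induction in (2) gives $\log(1/\epsilon_{j+1})\sim aq^j$. Therefore
$$\epsilon_R=k^{-o(1)},\qquad k\epsilon_{R+1}^2=k^{1-2a(\beta/\gamma)^R+o(1)}=k^{\beta+o(1)} .$$
Proposition 1 gives loss at least $k^{\beta'-o(1)}$. Let $\beta'\to\beta$, and combine this with the bound $c\sqrt k$.

**Theorem 3(a) and (b).** Take $q=\lceil2/\delta\rceil$, $N=\lfloor k/2\rfloor$ and equality in (2). Condition (5) holds for large $k$, for every $R$. The recursion
$$\log(1/\epsilon_{j+1})=q\log(1/\epsilon_j)+O(q+j)$$
gives $\log(1/\epsilon_{R+1})\le Kq^R$. The loss is therefore at least $ck\exp(-Kq^R)$. This proves (a). Since $q<3/\delta$, the hypothesis of (b) gives $q^R=o(\log k)$, which proves (b).

### 5.5. Part 4: The upper bounds

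**Theorem 1.** Let $\bar n=o(\log k)$. The space of polynomials of total degree at most $M$ has dimension $F=\binom{n+M}{n}=k^{o(1)}$.

Choose $F$ points of the cube $p^\circ+[-1/2,1/2]^n$ that maximize the absolute interpolation determinant. These are Fekete points. By Cramer's rule, their Lagrange polynomials are bounded by $1$ on the cube. Post each point $\lceil\sqrt k\rceil$ times, and let $\hat u$ interpolate the sample means of $nD_t$.

By Cauchy's estimate, the degree-$M$ Taylor polynomial of $u$ at $p^\circ$ approximates $u$ and $Du$ within $Kk^{-2}$ on the cube. By Hoeffding's inequality, with probability at least $1-1/k$, the estimate $\hat u$ is within $KFnk^{-1/4}\log k$ of that polynomial on the cube. Markov's polynomial inequality transfers this bound to the Jacobian, at the cost of a factor $2nM^2$.

Lemma 1 with $Q=\mathcal Q$ now gives a $k^{-1/4+o(1)}$-accurate pair after $k^{1/2+o(1)}$ periods. Lemma 3 gives loss $k^{1/2+o(1)}$.

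**Accuracy of the Iterated Taylor Control.** Every $\sigma_j$ is at most $1/8$, so $K_0\sigma_j^q\le\sigma_j^{q-q_0}$. By induction and Lemma 2, the final pair is $\sigma_R^{q-q_0}$-accurate with probability at least $1-Rk^{-2}$. For $R\ge2$,
$$\log(1/\sigma_R)=\min\{\tfrac12\log\bar n,\ a(q-q_0)^{R-1}\}.\tag{6}$$

**Theorem 2.** Put $\bar\beta=\max\{1/2,\beta\}$ and $q=\lceil\bar\beta\log k/\log\bar n\rceil$. The quantities $\bar n$, $H$ and $B^q$ are all $k^{o(1)}$. Exploration therefore lasts $RN_q=k^{\bar\beta+o(1)}$ periods. By (6),
$$k\sigma_R^{2(q-q_0)}\le k^{1-\bar\beta+o(1)}+k^{1-2a(\bar\beta/\gamma)^R+o(1)}\le k^{\bar\beta+o(1)} .$$
Apply Lemma 3 with $\varepsilon=\max\{\sigma_R^{q-q_0},k^{-(1-\bar\beta)/2}\}$. Its hypotheses hold because $\bar\beta<1$ and $\Gamma=k^{o(1)}$. The loss is at most $k^{\bar\beta+o(1)}$.

**Theorem 3(c).** Put $q=\lceil\log k/(2\log\bar n)\rceil$. For small $\delta_0$ we have $q-q_0\ge1/(3\delta)$. Use exactly $1+\lceil\log\log k/\log(1/(3\delta))\rceil$ rounds, which the budget allows.

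Since $a\ge1$, equation (6) shows that the last round has radius $\bar n^{-1/2}$. The final pair is thus $\varepsilon$-accurate for $\varepsilon=k^{-1/4}\bar n^{q_0/2}$. Exploration lasts at most $k^{1/2+11\delta+o(1)}$ periods. For small $\delta_0$, Lemmas 2 and 3 apply and give loss $O(k^{1/2+K\delta})$. □

## 6. Closing remarks

Within the controls studied here, smoothness supports near-square-root loss after a single estimation only when the number of products is $o(\log k)$. No choice of design or estimator extends this range. Further estimation rounds extend it quickly, and Theorem 2 says by how much.

Our upper bounds concern information rather than computation: we do not claim that the residual can be minimized efficiently. We also leave open the exact one-round exponent when $n$ is proportional to $\log k$, and the number of rounds needed without A3.

## Appendix A: Proof of Lemma 2

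**The estimator.** Let $T_i$ be the Chebyshev polynomials, and write $T_\alpha(\zeta)=\prod_iT_{\alpha_i}(\zeta_i)$. Let $\tau,\zeta_1,\dots,\zeta_n$ be independent with the arcsine law on $[-1,1]$. Write $c_{il}$ for the coefficient of $\tau^l$ in $T_i$, and put
$$f_l(\tau)=c_{0l}+2\sum_{i=1}^Mc_{il}T_i(\tau),\qquad \mathcal K(\tau,\zeta,y)=\sum_{l=0}^q4^lf_l(\tau)\sum_{|\alpha|=l}y^\alpha T_\alpha(\zeta).$$
In each of $N=N_q$ periods, draw a fresh $(\tau_t,\zeta_t)$ and post $x+\tau_t\zeta_t/2\in\mathcal P$. Define
$$\hat u(x+y)=\frac nN\sum_tD_t\,\mathcal K(\tau_t,\zeta_t,y).$$
Write $u^{[l]}$ for the degree-$l$ Taylor polynomial of $u$ at $x$.

**The kernel extracts the Taylor polynomial.** Orthogonality gives $\mathbb E[\tau^if_l(\tau)]=\mathbf 1_{\{i=l\}}$ for $i\le M$. Also, $\mathbb E[\zeta_1^iT_l(\zeta_1)]$ equals $0$ for $i<l$ and $2^{-l}$ for $i=l$. If $|\alpha'|=|\alpha|$ and $\alpha'\ne\alpha$, then some $\alpha'_i<\alpha_i$. So for $|\alpha'|=|\alpha|=l$,
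$$\mathbb E\big[(\zeta/2)^{\alpha'}4^lT_\alpha(\zeta)\big]=\mathbf 1_{\{\alpha'=\alpha\}} .$$
It follows that
$$\mathbb E\big[u^{[M]}(x+\tau\zeta/2)\,\mathcal K(\tau,\zeta,y)\big]=u^{[q]}(x+y).\tag{7}$$

**Error at one point.** Markov's polynomial inequality gives $|f_l|\le2(M+1)M^{2l}$. Let $\|y\|_\infty\le s$. We have $\sum_{|\alpha|=l}|y^\alpha|\le(\bar ns)^l$ and $\sum_{|\alpha|=l}y^{2\alpha}\le(\bar ns^2)^l$. The $T_\alpha$ are orthogonal and bounded by $1$, and $\bar ns^2\ge1$. Therefore
$$|\mathcal K|\le H(\bar ns)^q,\qquad\mathbb E\mathcal K^2\le H^2(\bar ns^2)^q .$$

Put $\varepsilon_0=\bar n^{-3}(s/B)^q$. Since $B-b\ge3/2$, Cauchy's estimate along rays gives $\|u-u^{[M]}\|_\infty\le W3^{-M}\le Wk^{-2}$ at every posted price. By (7) and $N\le k$, the bias of $\hat u(x+y)$ as an estimate of $u^{[q]}(x+y)$ is at most $K\varepsilon_0$.

By Bernstein's inequality, with probability at least $1-2\exp(-\bar n^2)$, a given coordinate of $\hat u(x+y)$ deviates from its mean by at most
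$$\bar nH(\bar ns^2)^{q/2}\sqrt{2\bar n^2/N}+2\bar n^3H(\bar ns)^q/N\le K\varepsilon_0 .$$

**Uniform error.** By Markov's polynomial inequality, the supremum of a degree-$q$ polynomial on $[-s,s]^n$ is at most twice its maximum on a grid of mesh $s/(2nq^2)$. This grid has at most $(5\bar n^2)^{\bar n}$ points, because $q^2\le\bar n$. A union bound gives
$$\|\hat u-u^{[q]}\|_\infty\le K\varepsilon_0\quad\text{on }x+[-s,s]^n$$
with probability at least $1-k^{-2}$. Applying Markov's inequality again gives
$$\|D\hat u-Du^{[q]}\|_1\le K\varepsilon_0\,nq^2/s\le K(s/B)^q .$$

Finally, let $B'=B-\|x-p^\circ\|_\infty\ge1$. Cauchy's estimate for $u$ and $Du$ along rays gives
$$\|u-u^{[q]}\|_\infty+\|Du-Du^{[q]}\|_1\le K(s/B')^q$$
on the same cube. Apply Lemma 1 with $Q=\mathcal Q\cap(x+[-s,s]^n)$. □

## Appendix B: Proof of Lemma 3

Here $\tilde O$ hides fixed powers of $\bar n\log k$, and $K_1$ is chosen last, larger than all the exponents involved. The control closes all sales as soon as some resource has less than one unit left. We first analyze it without this shutdown, and then bound the number of periods that the shutdown removes.

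Split the time after $t_R$ into two halves, of lengths $k_1$ and $k_2$. Each half will use one price. We work on the event that the pair is $\varepsilon$-accurate and that cumulative consumption within each half stays within $\tilde O(\sqrt k)$ of its mean. By Hoeffding's inequality, its complement has probability $O(1/k)$ and contributes $\tilde O(1)$ to (1).

**The correction.** Post $\hat p$ in the first half. Let $\hat y$ be the average consumption in that half, which can be read from the capacities. Put
$$z=C_{t_R+k_1}/k_2-\hat y .$$
We have $\hat y=A\lambda(\hat p)+\tilde O(k^{-1/2})=A\lambda(p^D)+\tilde O(\varepsilon)$. Since $t_R\le k\varepsilon$, there is a known $\varepsilon_1=\tilde O(\varepsilon)$ such that
$$\Big\|z-\frac{k_1+k_2}{k_2}\big(C-A\lambda(p^D)\big)\Big\|_\infty\le\varepsilon_1 .$$
Let $y=\min\{z,\varepsilon_1\mathbf e\}$. Then $\|y\|_\infty\le\varepsilon_1$ and $y\le z$, with equality for every resource that binds at $p^D$.

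In the second half, post
$$\tilde p=\hat p+n\hat J^{-1}A^+y .$$
If this price is undefined or outside $\mathcal P$, keep $\hat p$. On our event, A2 and $\varepsilon\le1/\Gamma$ exclude that case and give $\tilde p=p^D+\tilde O(\varepsilon)$. Taylor's theorem gives
$$A\lambda(\tilde p)=\hat y+y+\tilde O(\varepsilon^2+k^{-1/2}).$$
With $E:=k\varepsilon^2+\sqrt k$, the final capacity is therefore $k_2(z-y)+\tilde O(E)$. It is at least $-\tilde O(E)$ for every resource, and at most $\tilde O(E)$ for every binding resource.

**The shutdown.** Until the end of the first half, resource $i$ keeps at least $kC_i/4\ge1$ units. During the second half, its capacity stays within $\tilde O(\sqrt k)$ of a straight line. With $h$ periods left, it is thus at least $hC_i/4-\tilde O(E)$. Since $C_i\ge n^{-W}$, the shutdown removes only $\tilde O(E)$ periods.

**The loss.** We apply (1). Each exploration or shutdown period costs at most $K$. Every other period costs $\tilde O(\varepsilon^2)$, by A1 and $\nabla L(p^D)=0$. Finally, $\mu^D=(A^+)'A'\mu^D$ is $\tilde O(1)$ and vanishes on nonbinding resources, so the last term of (1) is $\tilde O(E)$. □

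## Appendix C: Proof of Lemma 4

**(a)** The function $n\omega$ is a sum of bounded functions of disjoint pairs of prices. Thus $nG\nabla^2\omega$ is block diagonal, with $2\times2$ blocks of size at most $K\eta$. The remaining terms of $n\nabla^2(\omega G)$ have entries at most $K\eta/n$. Both norms are therefore at most $K\eta$, which is at most $1/40$ for small $\eta$.

**(b)** Write $u=u^\circ+G\psi$. In the same way,
$$Du+I/4=G\,D\psi+\psi\,\nabla G'$$
has 1-norm, 2-norm and $\infty$-norm at most $K\eta$ on the complex domain. This gives A1 and the bound on $Du^{-1}$ in A2. It also shows that $u$ is injective on $\mathcal P$.

The coordinate $u_j$ decreases in $p_j$ and equals $u^\circ_j$ at both ends of the range of $p_j$. So $u$ maps $\mathcal P$ into the box $u^\circ(\mathcal P)$, and it maps onto this box by the Poincaré–Miranda theorem. The purchase probabilities sum to at most $3/4$. This proves R1 and R2.

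For R3, let $p(\cdot)$ be the inverse of $u$, and put $\Phi(u)=u\cdot p(u)$. With $y=Du^{-1}h$,
$$D^2\Phi[h,h]=2h\cdot y-\big((Du')^{-1}u\big)\cdot D^2u[y,y].$$
Here $\|(Du')^{-1}u\|_\infty\le K$, and
$$D^2u[y,y]=G\,D^2\psi[y,y]+2(\nabla G\cdot y)\,D\psi\,y+(y'\nabla^2G\,y)\,\psi .$$
Since $\|y\|_1^2\le n\|y\|_2^2$, each of these three terms has 1-norm at most $K\eta\|y\|_2^2$. Hence $\|D^2\Phi+8I\|_2\le K\eta$, which proves R3.

By (a), $L_G(x)-L_G(p)\ge\|p-x\|_2^2/(5n)$ on $\mathcal P$. Also $\mathbf e\cdot\lambda_G(x)=3/8=C$. Thus $p^D=x$ and $\mu^D=1$. This proves R4 and the rest of A2, and (1) gives the loss bound.

It remains to check A3. Put $d=p-x$, $\nu=\mu-1$ and $\varrho=\mathrm{Res}_u(p,\mu)$. The vector in the first term of the residual is $n\nabla L_G(p)+\nu\mathbf e/4$. By (a),
$$\chi:=\|\nu\mathbf e/4-d/2\|_\infty\le\varrho+\|d\|_\infty/40 .$$
The capacity slack is $z=\mathbf e\cdot d/(4n)$, and averaging coordinates gives $|\nu/4-2z|\le\chi$. From $|\min\{\mu,z\}|\le\varrho$ we get $z\ge-\varrho$, and also either $z\le\varrho$ or $\mu\le\varrho$. In both cases $|\nu|\le4\chi+8\varrho$. Therefore
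$$\|d\|_\infty\le2\chi+|\nu|/2\le8\varrho+\|d\|_\infty/10,$$
so $\|d\|_\infty\le9\varrho$.

**(c)** On $\mathcal P$ we have $|\psi_j|\le Ku_j^\circ$. For small $\eta$, the likelihood ratio of the two laws is therefore within $K|G(p)-\tilde G(p)|$ of one. The Kullback–Leibler divergence is at most the chi-square divergence, which gives the bound. □
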